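# Two Bits per Packet Re-Shape Every Flow of a Lossless FIFO System to Within One Service Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** The interleaved regulator restores the Pi-regularity of flows that leave a FIFO system, but it must know every flow and its contract. We study *universal* regulators, which know neither and instead read a short mark written on each packet by the upstream system. We assume ideal clocks and a lossless system that, while non-empty, outputs a packet at least every $\ell$ time units. We show that, after any such FIFO system, two bits per packet restore every Pi-regularity constraint up to a jitter $\ell$ and add at most $\ell$ to the worst-case delay, however large the queuing delay is. If arrivals are slotted with slot $\ell$, regularity is restored exactly and the worst-case delay does not increase. We then allow $p$ FIFO classes, served in any order, and a jitter $\ell/k$ with $k$ an integer. The least number of mark values that works for every buffer size, with an extra delay that is bounded for each buffer size, is exactly $\lceil (m+1)^{m+1}/m^m\rceil$, where $m=pk$. In particular, the two-bit scheme is optimal. In single-class FIFO networks of any topology and load at most one, it gives the per-hop delay bound of interleaved regulation without per-flow state, up to an additive term that does not depend on the bursts.

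## I. Introduction

In networks with FIFO or FIFO-per-class queues, flows pass their burstiness on to one another, and worst-case delays can be very large even at low load [2]. One remedy is to re-shape the flows at every hop. Specht and Samii [3] found that this does not require per-flow queues. Le Boudec [1] explained why, and extended the result to all constraints of a general type called Pi-regularity: a minimal interleaved regulator restores these constraints after any FIFO system and leaves the worst-case delay unchanged. It still needs a contract and some state for every flow.

The proof in [1] compares the regulator with a *damper*, which is told when each packet entered the FIFO system and gives all packets the same total delay. The damper restores all Pi-regularity constraints at once, without knowing any of them. This suggests a question: how much must a regulator be told in order to have this property?

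Existing dampers and related schemes carry a time value in each packet [4]–[8]. If the delay ranges up to $d$ and the resolution is $\delta$, such a field takes about $\log_2(d/\delta)$ bits. Zhang, Duan and Hou [9] study the effect of coarse time stamps on delay bounds for particular schedulers, and Deshpande et al. [10] write a quantized queue length in a few bits. Cyclic forwarding [11] uses a tag of constant size, but its resolution is a cycle, which must be long enough to transmit all the traffic admitted for it. In all these methods, a fixed number of bits gives a resolution that degrades as the queues grow. Gallager [12] bounds the information needed to describe arrival times, but for random arrivals and mean delay. We know of no scheme whose mark size and worst-case resolution are both independent of the queue length, and of no matching lower bound.

We show that the dependence on $d$ can be removed. What matters is the longest time $\ell$ for which a non-empty system can go without a departure. On a work-conserving link, this is the transmission time of one packet of maximum size. For lossless systems and ideal clocks we obtain the following.

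- After a FIFO system, **two bits** per packet give resolution $\ell$, and one bit gives $4\ell$. On a 1 Gb/s link with 1500-byte packets and $d=1$ ms, a two-bit time value resolves 250 µs, whereas our two bits resolve 12 µs.
- With $p$ FIFO classes served in any order, $4pk$ mark values give resolution $\ell/k$, for every integer $k\ge1$.
- If a bounded extra delay is allowed, the **exact** number of values needed for resolution $\ell/k$ at all buffer sizes is $\lceil (pk+1)^{pk+1}/(pk)^{pk}\rceil$. The lower bound holds for every marking scheme, even one that knows the future.

We use three classical ideas. A queue can be described by a Dyck word with two letters per customer [13], as in succinct encodings of trees [14]. A monotone sequence can be split into unary high parts and explicit low parts [15]. Items of divisible sizes can be packed without waste [16]. The difficulty here is timing. A mark can describe only the past, it must arrive before the packet that it describes is released, and no further marks come once the queue is empty.

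Section II gives the notation. Section III characterizes universal regulation. Section IV presents the marking schemes and applies them to networks, and Section V determines the minimal number of marks. The proof of Theorem 2 contains the main idea and is in the main text; the other theorems are proved in the appendix.

## II. Notation and Background

### A. Pi-Regularity

As in [1], a packet sequence $(A,L)$ consists of wide-sense increasing real dates $A_1,A_2,\dots$ and lengths $L_1,L_2,\dots$. Inequalities between sequences are componentwise. A regulation operator $\Pi$ satisfies four conditions.

- **C1.** $\Pi(A,L)$ is a sequence with values in $[-\infty,\infty)$.
- **C2.** $\Pi(A,L)_n$ depends only on $A_1,\dots,A_{n-1}$ and $L_1,\dots,L_n$.
- **C3.** $\Pi(A+h,L)=\Pi(A,L)+h$ for every real $h$.
- **C4.** $A\le A'$ implies $\Pi(A,L)\le\Pi(A',L)$.

The sequence is *$\Pi$-regular* if $A\ge\Pi(A,L)$. By C2, this makes sense for finite sequences too. Leaky buckets, length rate quotients, packet spacing and packet rate limits are all constraints of this type [1].

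We say that $(E,L)$ is *$\Pi$-regular up to $\delta$* if $X\le E\le X+\delta$ for some $\Pi$-regular $(X,L)$. For a leaky bucket with rate $r$ and burst $b$, this keeps the rate and raises the burst to at most $b+r\delta$.

### B. Systems with a Service Gap

We consider a lossless, initially empty system $S$ with $p$ classes, numbered $0,\dots,p-1$. It is FIFO within each class; a FIFO system has $p=1$. A *flow* is any subsequence of a class.

A *trajectory* is a sequence of arrival and departure events in chronological order, with ties broken in some way. Each packet arrives before it departs in this order, and every bounded time interval contains finitely many events. We write $T_j$ for the date of the $j$th departure over all classes. When a class is fixed, $A_n$ and $D_n$ are the arrival and departure dates of its $n$th packet.

**Definition 1.** A trajectory has *service gap* $\ell$ if, after every event that leaves $S$ non-empty, the next departure occurs within $\ell$ time units.

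For $p=1$ this means $D_n\le\max(A_n,D_{n-1})+\ell$, with $D_0=-\infty$. A work-conserving, non-preemptive link of rate $c$ has service gap $L^{\max}/c$ under any scheduler. We denote by $\mathcal S(p,\ell)$ the set of all trajectories with $p$ classes and service gap $\ell$. We denote by $\mathcal S(p,\ell,Q)$ the subset in which $S$ never holds more than $Q$ packets.

A trajectory is *slotted* with slot $\sigma$ if all arrival dates are multiples of $\sigma$ and departures precede arrivals of the same date.

### C. Marking Schemes

A *scheme with $q$ marks* consists of a marker and a regulator.

The marker gives each departing packet one of $q$ marks, as a function of the events up to and including this departure.

The regulator observes the date, class, length and mark of each packet that leaves $S$. It is not told any contract. It releases packet $n$ of a class at a date $E_n\ge D_n$ and keeps each class in order. It is causal: its releases up to time $t$ are determined by its observations up to time $t$. Clocks are ideal.

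## III. Universal Regulation

### A. Definition and Characterization

**Definition 2.** Fix a set of trajectories. A scheme has *tolerance* $\delta$ if, on each of them and for every $\Pi$ satisfying C1–C4, every flow that is $\Pi$-regular at the input of $S$ is $\Pi$-regular up to $\delta$ at the output of the regulator. It has *penalty* $\Delta$ if, on each of them and for every class,
$$\sup_n(E_n-A_n)\le\sup_n(D_n-A_n)+\Delta .$$

Tolerance 0 and penalty 0 together are the "shaping-for-free" property of [1], for all operators simultaneously. The quantifier over operators can be eliminated.

**Theorem 1.** *Let $(A,L)$ and $(E,L)$ be packet sequences and $\delta\ge0$. The following are equivalent.*

1. *For every $\Pi$ satisfying C1–C4 and every $\Pi$-regular subsequence of $(A,L)$, the same subsequence of $(E,L)$ is $\Pi$-regular up to $\delta$.*
2. *For all $m<n$,*
$$E_n-E_m\ \ge\ A_n-A_m-\delta. \tag{1}$$

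Condition (1) is not an artifact of unusual operators. If the scheme does not read flow identities, any two packets $m<n$ of a class might form a flow with minimum spacing $A_n-A_m$. Spacing constraints alone then force (1).

### B. The Minimal Universal Regulator

For $\delta=0$, condition (1) says that the total delay never decreases. The earliest output $E\ge D$ with this property is
$$E_n=A_n+\max_{m\le n}(D_m-A_m), \tag{2}$$
and its penalty is 0. The following lemma shows that estimates of the arrival dates are almost as good as the true dates.

**Lemma 1.** *Assume that, in each class, the regulator can compute by time $D_n+\tau$ a number $\hat A_n$, where $\tau\ge0$, $\hat A$ is wide-sense increasing and $A\le\hat A\le A+\delta$. Let $E_1=D_1+\tau$ and*
$$E_n=\max\{D_n+\tau,\ E_{n-1}+\hat A_n-\hat A_{n-1}\}. \tag{3}$$
*This regulator has tolerance $\delta$ and penalty $\delta+\tau$.*

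*Proof.* The rule is causal and $E$ is wide-sense increasing. By induction, $E_n=\hat A_n+\tau+\max_{m\le n}(D_m-\hat A_m)$, which gives the penalty. For $m<n$ we have $E_n-E_m\ge\hat A_n-\hat A_m\ge A_n-A_m-\delta$, and Theorem 1 gives the tolerance. ∎

Like the interleaved regulator, rule (3) uses one FIFO queue per class.

## IV. Regulation with Few Bits

### A. The Two-Bit Marker

We first describe the case $p=1$. The marker keeps a FIFO queue of bits.

- When a packet arrives, it pushes a 1.
- When a packet departs, it pushes a 0, pops two bits, and writes them on the packet.

The bit queue has the same length as the packet queue, so it never underflows. The regulator receives the word of arrivals and departures at two letters per packet. The $n$th arrival is preceded by $n-1$ arrivals and at most $n-1$ departures, so its letter is among the first $2n$. Hence, when packet $n$ leaves, the regulator knows which departure first followed its arrival. That departure came at most $\ell$ after the arrival, and the regulator has observed its date.

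The marker needs no clock and no parameter. A mark usually describes packets that are still waiting, not the packet that carries it. Appendix E gives an example.

### B. The Tolerance Does Not Depend on the Queuing Delay

**Theorem 2.** *Let $p,k\ge1$ be integers and $\delta=\ell/k$. There is a marker with $4pk$ marks for which each of the following is achieved on $\mathcal S(p,\ell)$ by a suitable regulator:*

1. *tolerance $\delta$ and penalty $\delta$;*
2. *tolerance $2\delta$ and penalty $0$;*
3. *a total delay in $[d-\delta,d]$ for every packet, if $d$ is a known bound on the delay in $S$;*
4. *tolerance $0$ and penalty $0$, on the trajectories that are slotted with slot $\delta$.*

*Proof.* **The estimate.** Fix a class. Let $J(n)$ be the index of the first departure, of any class, that follows the arrival of packet $n$. Then $y_n=T_{J(n)}-A_n$ lies in $[0,\ell]$. Define the *cell* of the packet and its estimated arrival date by
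$$z_n=\max\{\lceil y_n/\delta\rceil-1,\,0\}\in\{0,\dots,k-1\},\qquad \hat A_n=T_{J(n)}-z_n\delta. \tag{4}$$
We have $A_n\le\hat A_n\le A_n+\delta$, and the first inequality is strict if $y_n>0$.

The sequence $\hat A$ is wide-sense increasing. Indeed, let $m<n$. If $J(m)=J(n)$, then $z_m\ge z_n$. Otherwise $\hat A_m\le T_{J(m)}\le A_n\le\hat A_n$.

**The marker.** It keeps a FIFO queue of bits $B_i$ for each class $i$. When a packet of class $i$ arrives, it pushes a 1 onto $B_i$. Suppose that departure $j$ is that of packet $n$ of class $i$. The marker then does the following.

(a) It pushes a 0 onto $B_{j\bmod p}$ and pops a bit $u$ from $B_{j\bmod p}$.

(b) It pops a bit $v$ from $B_i$.

(c) It writes the mark $(u,\ v,\ J(n)\bmod p,\ z_n)$.

Step (a) does not change the length of any bit queue. Between events, $B_i$ therefore holds as many bits as $S$ holds packets of class $i$, so step (b) is possible. Since $J(n)\le j$, the values in (c) are known. There are $4pk$ possible marks.

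**Decoding.** Let $W_i$ be the word formed by all bits pushed onto $B_i$. The regulator counts departures and sees classes. It thus knows from which queues $u$ and $v$ were popped, and it reads each $W_i$ in order.

The $n$th 1 of $W_i$ is at position $n+t$, where $t$ is the number of departure indices $j'<J(n)$ with $j'\equiv i \pmod p$. Suppose that packet $n$ of class $i$ leaves at departure $j\ge J(n)$. By then, step (b) has popped $n$ bits from $B_i$ and step (a) has popped at least $t$. So the regulator has seen the $n$th 1 and knows $t$.

The value of $t$ confines $J(n)$ to at most $p$ consecutive integers, and the residue in the mark selects one. Hence $\hat A_n$ is known at time $D_n$.

**The regulators.** Item 1 is Lemma 1 with $\tau=0$.

For item 2, compute $E_n$ as in item 1 and release the packet at $E'_n=\max(D_n,E_n-\delta)$. The penalty is 0. Since $E-\delta\le E'\le E$, condition (1) holds with $2\delta$.

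For item 3, release the packet at $\max(D_n,\hat A_n-\delta+d)$.

In item 4 we have $y_n>0$, so $A_n$ is the only multiple of $\delta$ in $[\hat A_n-\delta,\hat A_n)$. The regulator knows $A_n$ exactly and applies (2). ∎

For example, five bits give tolerance $\ell$ on a work-conserving port with eight classes, whatever the scheduler. The marker stores a fixed number of bits per queued packet. If the delay in $S$ is at most $d$, the regulator needs the dates and marks of the last $d$ time units and a few counters per class. Neither stores anything per flow.

If departure means the end of transmission on a link, the mark goes in a trailer. For items 1–3 it can instead go in the header. It suffices to run the marker on the starts of transmission, which have the same service gap, and to keep the end of transmission as $D_n$ in the release rules.

### C. Fewer Than Two Bits

**Theorem 3.** *On $\mathcal S(1,\ell)$ there is a scheme with three marks whose tolerance and penalty are $2\ell$, and a scheme with two marks whose tolerance and penalty are $4\ell$.*

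These schemes report only every second or fourth departure, and they report arrivals in pairs.

### D. Application to FIFO Networks

Consider a network of work-conserving FIFO links with one class and any topology, cyclic or not. Link $e$ has rate $c_e$ and carries a set of flows $F_e$. Each flow $f$ follows a loop-free path of at most $H$ links. At its source it satisfies
$$\sum_{j=m}^nL_j\le b_f+r_f(A_n-A_m)\quad\text{for all } m\le n. \tag{5}$$
Assume $\sum_{f\in F_e}r_f\le c_e$ for every $e$, and let $\ell=L^{\max}/\min_e c_e$. Propagation delays are constant and are left out.

With interleaved regulators, the standard bound on the delay through link $e$ and the regulator after it is $d_e=\sum_{f\in F_e}b_f/c_e$ [1], [3]. We instead place one universal regulator at the end of each link, before the flows are separated.

**Corollary 1.** *Let $\delta=\ell/k$. With $4k$ marks and no per-flow state, the delay through link $e$ and its regulator is at most $d_e+H\delta$. If all nodes share a time origin, it can be made at most $d_e+2\delta$, at the cost of one further delay of at most $\delta$ at the source.*

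*Proof.* Use item 1 of Theorem 2, which makes no assumption on the input traffic. Adding (1) over the preceding hops shows that flow $f$ enters link $e$ satisfying (5) with burst $b_f+r_f(H-1)\delta$. The delay of a FIFO link with load at most one is bounded by the total burst divided by the rate, hence by $d_e+(H-1)\delta$. The regulator adds at most $\delta$.

For the second bound, hold each packet at its source until the next multiple of $\delta$. At each hop, recover the arrival dates as in item 4. Then apply (2), with the maximum rounded up to a multiple of $\delta$. The next link again has slotted arrivals, and (1) holds across the hop with tolerance 0. So every flow has burst at most $b_f+r_f\delta$ at every link. The link delay is at most $d_e+\delta$, and the rounding adds at most $\delta$. ∎

## V. The Minimal Number of Marks

Let $q^*(p,\ell,\delta)$ be the least $q$ such that, for every $Q$, some scheme with $q$ marks has tolerance $\delta$ and a finite penalty on $\mathcal S(p,\ell,Q)$. The scheme and its penalty may depend on $Q$. For $\rho>0$ define
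$$\Lambda(\rho)=\frac{(1+\rho)^{1+\rho}}{\rho^{\rho}} .$$
This function is continuous, strictly increasing and larger than 1, and $\Lambda(1)=4$.

### A. A Lower Bound for All Schemes

**Theorem 4.** *For every $\delta>0$, $q^*(p,\ell,\delta)\ge\Lambda(p\ell/\delta)$. This holds even if the marker knows the future and $S$ is a constant-rate link that serves equal packets in round robin. In the same sense, tolerance $0$ on slotted trajectories with slot $\ell/k$ requires at least $\Lambda(pk)$ marks.*

For a FIFO system, tolerance $\ell$ therefore needs four marks, and four marks give no smaller tolerance. Without marks, no fixed tolerance is possible for all buffer sizes. With one bit, the best tolerance lies between $3.4\ell$ and $4\ell$, because $\Lambda(1/3.4)>2$. Finally, $\Lambda(m)>2m$ for integers $m\ge1$, so Theorem 2 uses the least possible number of *bits* whenever $pk$ is a power of two.

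### B. The Lower Bound Is Attained

**Theorem 5.** *Assume that $\ell/\delta$ is an integer, or that $p=1$ and $\delta/\ell$ is an integer. Then*
$$q^*(p,\ell,\delta)=\big\lceil\Lambda(p\ell/\delta)\big\rceil .$$
*The penalty can be taken to be at most $CQ\ell$, where $C$ depends only on $p\ell/\delta$.*

For a FIFO system this gives the following values.

| Tolerance | $4\ell$ | $3\ell$ | $2\ell$ | $\ell$ | $\ell/2$ | $\ell/3$ | $\ell/4$ | $\ell/5$ |
|---|---|---|---|---|---|---|---|---|
| Marks | 2 | 3 | 3 | 4 | 7 | 10 | 13 | 15 |

Ordinary block coding does not prove Theorem 5, because the queue may empty in the middle of a block. The proof instead gives each possible past a weight that decreases geometrically with its backlog. A past that ends with an empty queue has the largest possible weight, which forces it to be identified at once.

## VI. Conclusion

A regulator can restore all Pi-regularity constraints without knowing them. After a lossless FIFO system, doing so to within one service time takes exactly two bits per packet, whatever the queuing delay and the number of flows. For $p$ classes and tolerance $\ell/k$, we have determined the exact number of marks.

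The results have limits. A lost packet desynchronizes the decoder, and we have not treated clock errors. A universal regulator preserves contracts but does not enforce them, so flows must still be policed where they enter the network. The general construction for Theorem 5 uses large tables and has a penalty proportional to the buffer size; Theorems 2 and 3 have neither drawback. For ratios not covered by Theorem 5, our general bounds place $q^*$ between $\lceil\Lambda(p\ell/\delta)\rceil$ and $\lceil\Lambda(p\lceil\ell/\delta\rceil)\rceil$. We do not know whether the optimal number of marks can always be combined with a penalty independent of $Q$.

## Appendix

### A. Proof of Theorem 1

**1) ⇒ 2).** Treat $A$ as a fixed parameter. Define $\Pi(X,L)_1=-\infty$ and $\Pi(X,L)_n=X_{n-1}+A_n-A_{n-1}$ for $n\ge2$. This operator satisfies C1–C4, and $(A,L)$ is $\Pi$-regular. So there is a $\Pi$-regular $X$ with $X\le E\le X+\delta$. For $m<n$,
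$$E_n-E_m\ge X_n-X_m-\delta\ge A_n-A_m-\delta .$$

**2) ⇒ 1).** Condition (1) passes to subsequences, so we may assume that $(A,L)$ itself is $\Pi$-regular. Let
$$e_n=\max_{m\le n}(E_m-A_m)-\delta,\qquad X_n=A_n+e_n .$$
Both $e$ and $X$ are wide-sense increasing. We have $E\le X+\delta$ by definition, and $X\le E$ by (1).

Fix $n$ and let $Y_m=A_m+e_{\min(m,n)}$. Then $Y$ is wide-sense increasing, agrees with $X$ up to index $n$, and satisfies $Y\le A+e_n$. By C2, C4 and C3 in turn,
$$\Pi(X,L)_n=\Pi(Y,L)_n\le\Pi(A+e_n,L)_n=\Pi(A,L)_n+e_n\le X_n .$$
So $X$ is $\Pi$-regular. ∎

### B. Proof of Theorem 3

Let $g=2$ for three marks and $g=4$ for two marks. For $t\ge1$, call departure $g(t-1)+1$ the $t$th *tick*. Let $a_t$ be the number of arrivals that precede it. Since every departing packet has arrived,
$$a_t\ge g(t-1)+1. \tag{6}$$

**The marker.** It keeps a FIFO queue of symbols and pushes the following codewords.

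| Event | $g=2$, symbols $*,0,1$ | $g=4$, symbols $0,1$ |
|---|---|---|
| even-numbered arrival | $*$ | $0$ |
| tick $t$ | $a_t\bmod 2$ | $1$, then $a_t\bmod 2$ |

At each departure, after the push if there is one, it pops one symbol and uses it as the mark. A tick has a codeword of length $g/2$. By departure $n$, the number of symbols pushed is therefore at least
$$\lfloor n/2\rfloor+(g/2)\lceil n/g\rceil\ge\lfloor n/2\rfloor+\lceil n/2\rceil=n .$$
So the queue never underflows.

**Decoding.** Both codes are prefix-free. Once the regulator has the codeword of tick $t$, it knows $a_t$: this is twice the number of earlier arrival codewords, plus the parity. By (6), that codeword ends at position
$$\lfloor a_t/2\rfloor+gt/2\le a_t+(g-1)/2 .$$
The position is an integer and $g\le4$, so it is at most $a_t+1$.

Tick $t$ precedes the arrival of packet $n$ if and only if $a_t<n$. The codewords of all such ticks thus lie within the first $n$ symbols. At time $D_n$ the regulator therefore knows the number $t(n)$ of ticks that precede this arrival.

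**The estimate.** Let $j=\min\{n,\ g\,t(n)+1\}$ and $\hat A_n=D_j$. This is known at time $D_n$ and is wide-sense increasing in $n$. The arrival of packet $n$ precedes departure $j$, so $A_n\le\hat A_n$.

At most $g$ departures occur from this arrival up to and including departure $j$. Indeed, if $t(n)=0$ then $j=1$, and otherwise the arrival follows departure $g(t(n)-1)+1$. Packet $n$ keeps $S$ non-empty until departure $j$, so $\hat A_n\le A_n+g\ell$. Lemma 1 with $\tau=0$ completes the proof. ∎

### C. Proof of Theorem 4

Assume that, for every $Q$, some scheme with $q$ marks has tolerance $\delta$ and a finite penalty. Choose $\gamma>\delta$ such that $\rho=p\ell/\gamma$ is rational. Let $K$ and $M=\rho K$ be positive integers, and put $P=pK\ell=M\gamma$.

**The trajectories.** All packets have the same length and each class is one flow. Departure $j$ occurs at date $j\ell$ and belongs to class $j\bmod p$. Departures precede arrivals of the same date.

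Packets come in blocks, each with $K$ packets of every class. Block 0 arrives at date 0. In block $b\ge1$, the arrival dates of each class form an arbitrary multiset of size $K$ taken from
$$\{(b-1)P+i\gamma:\ 0\le i<M\}.$$
This gives $G=\binom{M+K-1}{K}$ choices per class and block.

Block $b$ departs during $(bP,(b+1)P]$. Every class is thus non-empty when its turn comes, and these are trajectories of a constant-rate round-robin link. They belong to $\mathcal S(p,\ell,2pK)$, and their delays are at most $2P$. Take a scheme for $Q=2pK$, with penalty $\Delta$.

**Counting the outputs.** Fix $B$. Let blocks $1,\dots,B$ vary and keep the later ones fixed. This gives $G^{pB}$ trajectories.

In each of them, the packets of blocks $0,\dots,B$ are released by time $(B+2)P+\Delta$. The observations of the regulator differ only in the marks. By causality, the vector of these release dates takes at most
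$$q^{\,pK(B+2)+\Delta/\ell}$$
values, however the marks are chosen.

**Counting the inputs for one output.** Fix a class and consider its first $N=K(B+1)$ packets. Let $\eta=\gamma-\delta$ and
$$U_n=\max_{m\le n}(E_m-A_m),\qquad s_n=\lfloor U_n/\eta\rfloor .$$
The sequence $s$ is wide-sense increasing with values in $\{0,\dots,R\}$, where $R=\lfloor(2P+\Delta)/\eta\rfloor$. There are at most $(N+1)^R$ such sequences.

By Theorem 1, $U_n-\delta\le E_n-A_n\le U_n$. Hence $E_n-A_n$ lies in $[s_n\eta-\delta,\ s_n\eta+\eta)$, a half-open interval of length $\gamma$. Since $A_n$ is a multiple of $\gamma$, it is determined by $E_n$ and $s_n$. Therefore
$$G^{pB}\le q^{\,pK(B+2)+\Delta/\ell}\,\big(K(B+1)+1\big)^{pR}.$$

**Passing to the limit.** Neither $\Delta$ nor $R$ depends on $B$. Letting $B\to\infty$ gives $G\le q^K$. By Stirling's formula, $G^{1/K}\to\Lambda(\rho)$ as $K\to\infty$. So $q\ge\Lambda(p\ell/\gamma)$, and we let $\gamma$ decrease to $\delta$.

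For the slotted statement, take $\delta=0$ and $\gamma=\ell/k$. The trajectories above are then slotted, and the same count gives $q\ge\Lambda(pk)$. ∎

### D. Proof of Theorem 5

Theorem 4 gives the lower bound.

Suppose that $p=1$ and $\delta/\ell$ is an integer. We have $\Lambda(1)=4$, $\Lambda(1/2)\approx2.60$, $\Lambda(1/3)\approx2.12$, and $1<\Lambda(\rho)<2$ for $\rho\le1/4$. The upper bound then follows from Theorems 2 and 3.

It remains to treat $\delta=\ell/k$ with $m=pk\ge2$. Write $\Lambda=(m+1)^{m+1}/m^m$ and $q=\lceil\Lambda\rceil$. Since $m$ and $m+1$ are coprime, $\Lambda$ is not an integer, so $\kappa=q-\Lambda>0$. Let $\theta=1/(m+1)$.

**Histories.** For departure $j$, let $v_j\in\mathbb N^m$ count the packets with $J(n)=j$, by class and by cell as defined in (4). Within a class, packets arrive in order of increasing $J(n)$ and, for equal $J(n)$, of decreasing cell. So $v_1,\dots,v_j$ and the departure dates determine $\hat A_n$ for every packet with $J(n)\le j$.

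For any sequence $h=(v_1,\dots,v_j)$ of vectors in $\mathbb N^m$, let
$$x(h)=|v_1|+\dots+|v_j|-j,$$
where $|v|$ is the sum of the entries of $v$. Call $h$ a *history* if $0\le x\le Q$ on all its prefixes, and give it the *weight* $\theta^{x(h)}$. The true sequence is a history, because its value of $x$ is the backlog just after departure $j$.

A history $h$ has finitely many one-step extensions. Their total weight is at most
$$\sum_{v\in\mathbb N^m}\theta^{x(h)-1+|v|}=\frac{\theta^{x(h)}}{\theta(1-\theta)^m}=\Lambda\,\theta^{x(h)}. \tag{7}$$

**Packing.** Any finite set of histories can be split into *full* groups of weight exactly 1 and one remainder of weight less than 1. To see this, list the histories by decreasing weight. Each weight divides 1 and all earlier weights, so the running total never jumps over an integer.

**One step.** The marker and the regulator maintain the same set $\mathcal B$ of histories of the current length. It contains the true history and has total weight $w\le1$. Initially it contains only the empty history. Its elements are colored red or blue, by a rule given below. All arbitrary choices follow a fixed convention known to both sides.

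At the next departure, both sides form all one-step extensions of the elements of $\mathcal B$. Each extension inherits the color of its parent. The two colors are packed separately. By (7), the number $f$ of full groups satisfies $f\le\Lambda w<q$.

- If $f\le q-2$, each of the two remainders becomes a group.
- If $f=q-1$, the two remainders are merged into one group. Its weight is at most
$$\Lambda w-(q-1)=w-\kappa-(\Lambda-1)(1-w)\le w-\kappa. \tag{8}$$

In both cases there are at most $q$ groups, each of weight at most 1. The mark is the index of the group that contains the true history, and this group becomes the new $\mathcal B$.

By (8), the new set can contain both colors only if its weight is at least $\kappa$ below that of the old one. After $s=\lceil1/\kappa\rceil$ steps, $\mathcal B$ therefore has a single color.

**The coloring.** Let $R=\lceil Q\log_2(m+1)\rceil$. Divide the departures into phases, each made of $R$ rounds of $s$ departures.

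Suppose that a phase starts after departure $j_0$. Every history has weight at least $\theta^Q$, so $\mathcal B$ has at most $(m+1)^Q$ elements. Give them distinct labels of $R$ bits. In round $r$, color each history by bit $r$ of the label of its prefix of length $j_0$.

Each round determines one bit of the true label. At the end of the phase, the regulator thus knows $v_1,\dots,v_{j_0}$.

**The delay.** It follows that $v_1,\dots,v_j$ are known by departure $j+2Rs$ at the latest. Moreover, if a departure leaves $S$ empty, the true history has weight 1. It is then the only element of $\mathcal B$ and is known at once.

As long as $S$ is non-empty, departures are at most $\ell$ apart. In all cases, $v_1,\dots,v_j$ are therefore known by time $T_j+2Rs\ell$. So $\hat A_n$ is known by time $D_n+2Rs\ell$. Lemma 1 gives tolerance $\delta$ and penalty $\delta+2Rs\ell$, which is at most $CQ\ell$ with $C$ depending only on $m$. ∎

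### E. A Numerical Example

Consider a FIFO link on which every packet takes one time unit, so that $\ell=1$. Arrivals are slotted with slot 1. Let
$$A=(0,0,0,0,3,3,8),\qquad D=(1,2,3,4,5,6,9).$$
The word of arrivals and departures is $11110001100010$, so the seven packets carry the marks
$$11,\ 11,\ 00,\ 01,\ 10,\ 00,\ 10 .$$

The fifth 1 comes with packet 4 and is preceded by three 0s. Packet 5 therefore arrived between departures 3 and 4, which gives $\hat A_5=4$ and $A_5=3$. The other dates are recovered in the same way, and (2) gives
$$E=(1,2,3,4,7,7,12).$$
The worst-case delay is 4, with or without the regulator.

Suppose that packets 4, 5 and 7 form a flow with minimum spacing 3. This flow enters the link at dates $(0,3,8)$ and leaves it at $(4,5,9)$, in violation of its contract. It leaves the regulator at $(4,7,12)$ and conforms again, although neither the marker nor the regulator knew of the flow.
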